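\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cUhp}{\mathcal{U}^{\mathcal{H\!P}}}
\newcommand{\cUvp}{\mathcal{U}^{\mathcal{V\!P}}}
\newcommand{\cUe}{\mathcal{U}^{\mathcal{E}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A single reduction for robust two-stage combinatorial optimization
problems under convex uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the complexity of robust two-stage selection and network problems
is revisited. Goerigk, Kasperski and Zieli\'nski proved that these problems are
strongly NP-hard if the second-stage costs range over a polytope, given by
vertices or by inequalities, and NP-hard if they range over an ellipsoid.
A short and self-contained proof of their theorem is provided. It consists of one
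reduction from \textsc{Vertex Cover}, verified by one identity, and it yields
strong NP-hardness in all three cases.
\end{abstract}

\section{Introduction}

In a two-stage combinatorial optimization problem the elements of a solution,
such as the arcs of a path, can be bought at two moments. Some of them are bought
now, at known prices. The rest are bought later, at prices about which we only
know that they form a vector from a given uncertainty set~$\cU$. The robust
approach asks for a first purchase whose total cost is smallest in the worst case.
This decision is nontrivial even if all the elements have to be bought, so that
only the moment of each purchase is to be chosen.

The selection problems were first studied for finite sets~$\cU$. Kasperski and
Zieli\'nski~\cite[Theorem~5]{KZ17} obtained NP-hardness for two scenarios by a
reduction from \textsc{Subset Sum}. Goerigk, Kasperski and
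Zieli\'nski~\cite[Theorem~4]{GKZ20} obtained strong NP-hardness for an unbounded
number of scenarios by a reduction from \textsc{Set Cover}. The same authors
turned to convex sets in~\cite{GKZ19}. Their main hardness
result~\cite[Theorem~4]{GKZ19} states that four basic selection and network
problems are strongly NP-hard under both descriptions of a polytope, and NP-hard
under ellipsoids. Its proof starts from the two reductions just mentioned. The
second one settles polytopes given by vertices. To reach polytopes given by
inequalities, the instance is lifted to a larger space with one new element per
scenario. To reach ellipsoids, the first reduction is combined with a formula of
Bertsimas and Sim~\cite{BS04}, which expresses a maximum of two linear functions
by a Euclidean norm. Recent work concerns budgeted
uncertainty~\cite{GHW26} and refers to~\cite{GKZ19,GKZ20} for general polytopes.

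In this paper we replace these four steps by one reduction. The only external fact
used is the NP-completeness of \textsc{Vertex Cover}. We make both the vertices and
the edges of a graph elements of the problem, with the following effect. A vertex
cover gives a solution whose cost is \emph{constant} on a whole affine space of
scenarios, while a small simplex in this space is enough to show that no solution
beats a minimum cover. Hence the exact shape of~$\cU$ does not matter, and we never
have to compute a worst scenario. Moreover, the costs of the edges serve as
coordinates in the affine space, so both descriptions of the simplex can be written
down directly.

Several ingredients come from earlier work. The special case in which all elements
are bought, and its embedding into the four problems, are taken
from~\cite{GKZ19,GKZ20}. Adding a large constant to all costs, so that deviations
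of both signs become available, is the device of~\cite{KZ17}. It links the problem
to unconstrained single-stage robust optimization, studied in~\cite{BBI14}. One
scenario per covering constraint is used in~\cite{GKZ20}. Finally, our adversary
chooses Lagrange multipliers for a system of equations, as in the standard exact
penalty method. Our proof also gives strong NP-hardness under ellipsoids, which was
left open in~\cite{GKZ19}. As far as we know, the analogous statement for the
closely related single-stage problem is known (see the survey~\cite{BK18}), so we
regard the proof, rather than this strengthening, as our contribution.

The problems and the uncertainty sets are defined in Section~\ref{secform}.
Section~\ref{sechard} contains the proof. In Section~\ref{secconcl} we compare it
with the earlier one and mention some questions that it does not answer.

\section{Problem formulation}
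\label{secform}

We use the notation of~\cite{GKZ19}. There are $n$ elements, and
$\mathcal{X}\subseteq\{0,1\}^n$ consists of the characteristic vectors of the
feasible sets of elements. These sets are:
\begin{enumerate}
\item in \textsc{Selection}, all sets of a given cardinality~$p$;
\item in \textsc{Representatives Selection} (\textsc{RS}), all sets with exactly
one element in each class of a given partition $T_1,\dots,T_\ell$;
\item in \textsc{Spanning Tree} and \textsc{Shortest Path}, the spanning trees and
the simple $s-t$ paths, respectively, of a given network whose arcs are the
elements.
\end{enumerate}
For $\pmb{x}\in\{0,1\}^n$ let
$\mathcal{R}(\pmb{x})=\{\pmb{y}\in\{0,1\}^n:\pmb{x}+\pmb{y}\in\mathcal{X}\}$ be the
set of its completions. Given first-stage costs $\pmb{C}\in\Rset^n_+$ and a compact
set $\cU\subset\Rset^n_+$ of scenarios, the \emph{robust two-stage problem} is to
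minimize
\[
\textsc{Eval}(\pmb{x})=\pmb{C}^T\pmb{x}
+\max_{\pmb{c}\in\cU}\min_{\pmb{y}\in\mathcal{R}(\pmb{x})}\pmb{c}^T\pmb{y}
\]
over all $\pmb{x}\in\{0,1\}^n$ with $\mathcal{R}(\pmb{x})\neq\emptyset$. The set
$\cU$ belongs to the input and has one of the forms
\begin{align*}
\cUvp&={\rm conv}\{\pmb{c}_1,\dots,\pmb{c}_K\},\\
\cUhp&=\{\underline{\pmb{c}}+\pmb{\delta}:
        \pmb{A}\pmb{\delta}\leq\pmb{b},\ \pmb{\delta}\geq\pmb{0}\},\\
\cUe&=\{\underline{\pmb{c}}+\pmb{A}\pmb{\delta}:\|\pmb{\delta}\|_2\leq 1\}.
\end{align*}

Each of the four problems contains the case $\mathcal{X}=\{\pmb{1}\}$: take $p=n$,
a partition into singletons, or a network which is just an $s-t$ path with
$n$~arcs. This case is denoted by $\textsc{RTSt}_{\pmb{1}}$. Here every
$\pmb{x}\in\{0,1\}^n$ has exactly one completion, so
\[
\textsc{Eval}(\pmb{x})=\max_{\pmb{c}\in\cU}\,(\pmb{C}^T\pmb{x}+\pmb{c}^T\pmb{y}),
\qquad\text{where }\pmb{y}=\pmb{1}-\pmb{x}.
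\]

\section{General hardness results}
\label{sechard}

Let $G=(V,E)$ be a simple graph with $q=|V|$ vertices and at least one edge.
A \emph{vertex cover} is a set of vertices meeting every edge, and $\tau(G)$ is
the smallest size of such a set. Given $G$ and an integer $k\leq q$, it is
NP-complete to decide whether $\tau(G)\leq k$~\cite{K72}.

We build an instance of $\textsc{RTSt}_{\pmb{1}}$ with element set $V\cup E$, so
$n=|V|+|E|$. Let $M=q^2$. The first-stage costs~$\pmb{C}$, and a scenario
$\pmb{c}(\pmb{\lambda})$ for each $\pmb{\lambda}\in[-1,1]^E$, are defined by
\begin{equation}
\label{costs}
\begin{aligned}
C_v&=M+1, &\qquad c_v(\pmb{\lambda})&=M+q\sum_{e\ni v}\lambda_e, &\qquad& v\in V,\\
C_e&=M,   &       c_e(\pmb{\lambda})&=M-q\lambda_e,              &      & e\in E.
\end{aligned}
\end{equation}
All these costs are nonnegative, as each vertex has degree less than~$q$. Let
$\Delta=\{\pmb{\lambda}\geq\pmb{0}:\sum_{e\in E}\lambda_e\leq 1\}$ be the simplex
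spanned by $\pmb{0}$ and the unit vectors $\pmb{\chi}_e$, $e\in E$, of~$\Rset^E$.

\begin{lem}
\label{lemcover}
Let $\Lambda$ be any closed set with $\Delta\subseteq\Lambda\subseteq[-1,1]^E$.
Under the uncertainty set
$\pmb{c}(\Lambda)=\{\pmb{c}(\pmb{\lambda}):\pmb{\lambda}\in\Lambda\}$, the optimal
value of $\textsc{RTSt}_{\pmb{1}}$ equals $Mn+\tau(G)$.
\end{lem}
\begin{proof}
For $\pmb{x}\in\{0,1\}^n$ write $\pmb{y}=\pmb{1}-\pmb{x}$ and
$S=\{v\in V:x_v=1\}$. Adding up the costs~(\ref{costs}) gives
\begin{equation}
\label{identity}
\pmb{C}^T\pmb{x}+\pmb{c}(\pmb{\lambda})^T\pmb{y}
=Mn+|S|+q\sum_{e=uv\in E}\lambda_e\,(y_u+y_v-y_e).
\end{equation}

Choose $S$ to be a minimum vertex cover. Then $y_u+y_v\in\{0,1\}$ for each edge
$e=uv$, so we can set $y_e=y_u+y_v$. The sum in~(\ref{identity}) now vanishes for
all~$\pmb{\lambda}$, and $\textsc{Eval}(\pmb{x})=Mn+\tau(G)$.

Conversely, take any~$\pmb{x}$. If $S$ is a vertex cover, then
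$\pmb{\lambda}=\pmb{0}$ gives $\textsc{Eval}(\pmb{x})\geq Mn+|S|\geq Mn+\tau(G)$.
Otherwise $y_u=y_v=1$ for some edge $e=uv$. Then $y_u+y_v-y_e\geq 1$, and
$\pmb{\lambda}=\pmb{\chi}_e$ gives $\textsc{Eval}(\pmb{x})\geq Mn+q\geq Mn+\tau(G)$.
\end{proof}

The following result contains~\cite[Theorem~4]{GKZ19}.

\begin{thm}
\label{thmmain}
Under each of $\cUvp$, $\cUhp$ and $\cUe$, the robust two-stage
\textsc{Selection}, \textsc{RS}, \textsc{Spanning Tree} and \textsc{Shortest Path}
problems are strongly NP-hard, even if $\mathcal{X}=\{\pmb{1}\}$.
\end{thm}
\begin{proof}
For each of the three forms we give a set $\pmb{c}(\Lambda)$ to which
Lemma~\ref{lemcover} applies.
\begin{itemize}
\item For $\cUvp$ take $\Lambda=\Delta$. The map
$\pmb{\lambda}\mapsto\pmb{c}(\pmb{\lambda})$ is affine, so $\pmb{c}(\Delta)$ is the
convex hull of $\pmb{c}(\pmb{0})$ and the points $\pmb{c}(\pmb{\chi}_e)$, $e\in E$.

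\item For $\cUhp$ take the same set. Substituting $q\lambda_e=M-c_e$, we see that
$\pmb{c}(\Delta)$ consists of all $\pmb{c}\geq\pmb{0}$ such that
\[
c_e\leq M\quad(e\in E),\qquad
\sum_{e\in E}(M-c_e)\leq q,\qquad
c_v=M+\sum_{e\ni v}(M-c_e)\quad(v\in V).
\]
This is the required form with $\underline{\pmb{c}}=\pmb{0}$ and
$\pmb{\delta}=\pmb{c}$, each equation being a pair of inequalities.

\item For $\cUe$ take the ball
$\Lambda=\{\pmb{\lambda}:\|\pmb{\lambda}\|_2\leq 1\}$. By~(\ref{costs}),
$\pmb{c}(\pmb{\lambda})=M\pmb{1}+\pmb{A}\pmb{\lambda}$ for a matrix $\pmb{A}$ with
entries in $\{0,q,-q\}$, so $\pmb{c}(\Lambda)$ has the required form. (Appending
zero columns makes $\pmb{A}$ square without changing the set.)
\end{itemize}
In each case the optimal value is at most $Mn+k$ if and only if $\tau(G)\leq k$.
The instances are built in polynomial time, and all their numbers, including the
bound $Mn+k$, are integers of absolute value $O(q^4)$. Hence
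$\textsc{RTSt}_{\pmb{1}}$ is strongly NP-hard, and so are the four problems which
contain it.
\end{proof}

A sample instance is shown in Table~\ref{tabex}. If only $v$ is bought in the
first stage, then the other four elements cost~$36$ under every scenario: any rise
in the price of $u$ or $w$ is cancelled by a fall in the price of the incident
edge. The total cost is $46=Mn+\tau(G)$.

\begin{table}[ht]
\centering
\caption{The reduction for the path with edges $uv$ and $vw$
($q=3$, $M=9$, $n=5$).}\label{tabex}
\begin{tabular}{l|ccc|cc}
 & $u$ & $v$ & $w$ & $uv$ & $vw$\\ \hline
$\pmb{C}$                  & 10 & 10 & 10 & 9 & 9\\ \hline
$\pmb{c}(\pmb{0})$         &  9 &  9 &  9 & 9 & 9\\
$\pmb{c}(\pmb{\chi}_{uv})$ & 12 & 12 &  9 & 6 & 9\\
$\pmb{c}(\pmb{\chi}_{vw})$ &  9 & 12 & 12 & 9 & 6
\end{tabular}
\end{table}

\section{Conclusions and open problems}
\label{secconcl}

We have derived the hardness of the basic robust two-stage problems under
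polyhedral and ellipsoidal uncertainty from the single identity~(\ref{identity}).
Table~\ref{tabres} compares this argument with the earlier one.

\begin{table}[ht]
\centering
\footnotesize
\caption{The two proofs. The last two columns use the same reduction in all
three rows.}\label{tabres}
\begin{tabular}{l|ll|ll}
 & Proof in~\cite{GKZ19} & Result & Lemma~\ref{lemcover} with & Result\\ \hline
$\cUvp$ & \textsc{Set Cover} reduction~\cite{GKZ20}
        & str.\ NP-hard & simplex & str.\ NP-hard\\
$\cUhp$ & \textsc{Set Cover} reduction~\cite{GKZ20}, lifting
        & str.\ NP-hard & simplex & str.\ NP-hard\\
$\cUe$  & \textsc{Subset Sum} reduction~\cite{KZ17}, formula of~\cite{BS04}
        & NP-hard & ball & str.\ NP-hard
\end{tabular}
\end{table}

Our uncertainty sets have dimension~$|E|$, so the separate two-scenario result
of~\cite{KZ17} is neither used nor reproved. The construction relies on prices
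that move in opposite directions and cancel exactly. It therefore says nothing
about polytopes described only by budget constraints
$\sum_{i\in U_j}\delta_i\leq\Gamma_j$, whose complexity for an unbounded number of
budgets is asked about in~\cite{GKZ19}. Because of the additive term~$Mn$, it also
gives no constant lower bound on the approximation ratio under~$\cUe$, which is
another question raised there.

\end{document}
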